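# Stable Approximations to Dynamic Programming at Every Discount Factor for Problems with Diffusive Local Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value iteration can diverge because the dynamic programming operator contracts in one norm while least-squares fitting is nonexpansive in another. We show that, for diffusive transitions, one fixed set of features removes this conflict. There is a norm in which the operator is a contraction and the projection onto *every* subspace containing these features is a nonexpansion. All other features are arbitrary and may change at each iteration, as in a neural network. We obtain convergence theorems and error bounds whose constants do not depend on the discount factor. For nearest-neighbor walks on grids with bounded drift in the diffusion scaling, polynomials of a fixed degree suffice, whatever the size and dimension of the grid. At any fixed accuracy, approximate value iteration then solves these problems in time polynomial in the dimension. We also show that the exponent in the number of features must grow with the drift.

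## 1 INTRODUCTION

Large stochastic control problems are commonly attacked by alternating a step of value iteration with a least-squares fit. The method is simple, but it can diverge even when the optimal cost-to-go function is exactly representable [Tsitsiklis and Van Roy, 1996].

Known guarantees restrict the architecture, the sampling, or the discount factor. Averagers are stable [Gordon, 1995], but least-squares fits are rarely averagers. A single policy can be evaluated by sampling from its stationary distribution [Tsitsiklis and Van Roy, 1997], or by using an invariant subspace of its transition matrix [Ghosh and Bellemare, 2020]. The bounds of Munos and Szepesvári (2008) cover control, provided that the function class is nearly closed under the dynamic programming operator.

Van Roy and Tsitsiklis (1996) proposed to derive stability from the *locality of transitions*. They obtained convergence for affine approximations on a grid of side $k$ when the discount factor $\beta$ satisfies $k\ge 6/(1-\beta^2)+3$. Under this condition the system cannot cross the grid within its effective horizon. They also stressed how far such architectures are from the neural networks used in practice.

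The closest later work concerns elliptic diffusions. Mou and Zhu (2024) bound the error of on-policy evaluation in a Sobolev norm. Mou (2026) treats off-policy control over convex function classes, using a modified update. His analysis needs a lower bound on the discount rate, and he leaves its relaxation to future work.

In this paper, we remove the restrictions on both the horizon and the architecture for problems with diffusive transitions. We do not require contraction on the functions that the architecture represents. We require only that it represent the slowly varying functions well, since noise damps the others. Any architecture that contains such a *core* of features is stable under ordinary least-squares fitting. Like Van Roy and Tsitsiklis, and unlike Mou, we assume that the dynamic programming operator can be evaluated at a given state.

Several ideas come from other fields. Schatz (1974) showed that noncoercive elliptic equations are well approximated in sufficiently fine spaces, and Cai and Widlund (1992) stabilized solvers for them with a coarse space. Here the dynamics and the projection both switch arbitrarily over an unbounded time, and the estimates must be free of the dimension.

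## 2 MARKOV DECISION PROBLEMS

Let $S=\{1,\dots,n\}$ be the state space. At state $i$, an action $u$ from a finite set $U(i)$ has expected cost $c_{iu}$ and leads to state $j$ with probability $p_{ij}(u)$. Since our concern is long horizons, we take $\beta\in[1/2,1)$. The dynamic programming operator is
$$T_i(V)=\min_{u\in U(i)}\Big(c_{iu}+\beta\sum_j p_{ij}(u)V_j\Big),$$
and $V^*$ is its fixed point. A policy attaining these minima is *greedy* for $V$. The cost-to-go vector of a policy $\pi$ is denoted by $V^\pi$.

Let $\mathcal P$ be the set of transition matrices of randomized stationary policies. For any $V,V'$ there is a $P\in\mathcal P$ with
$$TV-TV'=\beta P(V-V').\tag{1}$$
Indeed, each component on the left lies between the values obtained from the actions greedy for $V$ and for $V'$.

States are sampled from a positive distribution $\mu$. We write $\langle f,g\rangle=\sum_i\mu_if_ig_i$, with norm $\|f\|$ and adjoint $P^\dagger$. Means, projections and the norms $\|f\|_1,\|f\|_4$ also refer to $\mu$. The standard deviation of $f$ is denoted by $\|f\|_0$.

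The noise is described by a *reference chain*. This is a stochastic matrix $Q$ that is self-adjoint and positive semidefinite. It need not belong to $\mathcal P$. Put
$$A=I-Q,\qquad \|f\|_A^2=\langle f,Af\rangle,\qquad \|f\|_\beta^2=\langle f,(I-\beta Q)f\rangle=(1-\beta)\|f\|^2+\beta\|f\|_A^2 .$$
On a grid, $\|f\|_A$ measures the discrete gradient of $f$. Let $\lambda\in(0,1]$ be a lower bound on the spectral gap of $Q$. By the spectral theorem,
$$\|Af\|\le\|f\|_A\le\|f\|_0,\qquad \sqrt\lambda\,\|f\|_0\le\|f\|_A\le\frac{\|Af\|}{\sqrt\lambda},\qquad \|f\|_A^2\le\|f\|_0\|Af\|.\tag{2}$$

## 3 APPROXIMATIONS TO DYNAMIC PROGRAMMING

We first define cores and the algorithms. We then state three theorems and prove them.

### 3.1 COMPACT REPRESENTATIONS

A subspace $\mathcal C\subseteq\mathbb R^n$ is a *core of resolution* $\delta\in(0,1]$ if it contains the constants and
$$\min_{g\in\mathcal C}\|f-g\|_A\le\frac{\delta}{\sqrt\lambda}\|Af\|,\qquad\forall f\in\mathbb R^n.\tag{3}$$
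One example is the span of the eigenvectors of $A$ with eigenvalues at most $\lambda/\delta^2$. Such features were advocated by Mahadevan and Maggioni (2007). The definition involves neither costs nor actions, and it is preserved when features are added.

We measure the quality of a set $\mathcal Y$ of approximations by
$$\Delta(\mathcal Y)=\inf_{g\in\mathcal Y}\|V^*-g\|_\beta .$$

### 3.2 APPROXIMATION SCHEMES

The first scheme is least-squares value iteration,
$$V(t+1)=\Pi_tTV(t),\tag{4}$$
where $\Pi_t$ is the projection onto a subspace $\mathcal X_t\supseteq\mathcal C$. The subspace may depend in any way on the past and on the current target.

For example, consider a neural network whose linear output unit also receives a basis of $\mathcal C$. Train its hidden layers by any method, and fit its output weights by least squares. The result is an instance of (4).

The second scheme is that of Van Roy and Tsitsiklis (1996). Given a feature matrix $M$ with rows $M_i$, it draws $i=i(t)$ independently from $\mu$ and sets
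$$w(t+1)=w(t)-\alpha(t)\big(M_iw(t)-T_i(Mw(t))\big)M_i^T.\tag{5}$$

The third scheme permits changing and badly conditioned features, at the price of keeping the core weights at equilibrium. For $G\in\mathbb R^n$, let $\Phi(G)$ be the vector $V\in G+\mathcal C$ for which $V-TV$ is orthogonal to $\mathcal C$. We will show that it exists and is unique. The iteration is
$$V(t)=\Phi\big(M(t)w(t)\big),\qquad w(t+1)=w(t)-\alpha\big(V_i(t)-T_i(V(t))\big)M_i(t)^T.\tag{6}$$
The matrix $M(t)$ may be any function of the samples preceding $i(t)$. For instance, it may be the last hidden layer of a network undergoing backpropagation.

### 3.3 MAIN CONVERGENCE RESULTS

Both of our assumptions involve a number $\Gamma\ge2$. The first says that the drift due to control is comparable to the noise over one relaxation time $1/\lambda$.

**Assumption 1** *For all $P\in\mathcal P$ and all $f$, we have $\|(P-Q)f\|^2\le\Gamma\lambda\|f\|_A^2$.*

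The second says that the controlled system mixes on this time scale. Section 4 shows that it holds automatically on grids with bounded drift.

**Assumption 2** *For all $P_1,\dots,P_t\in\mathcal P$ and all $f$, we have $\|P_1\cdots P_tf\|_0^2\le\Gamma(1-\lambda/\Gamma)^t\|f\|_0^2$.*

There is an absolute constant $C$ such that the next three theorems hold with $K=\Gamma^C$. In each of them, Assumptions 1 and 2 are in force and $\mathcal C$ is a core of resolution $\delta\le1/K$. Thus $K$ has no further dependence on $\beta$, $\lambda$, $n$, the costs, or the features.

**Theorem 1** *There is a norm $\|\cdot\|_{\mathcal C}$ on $\mathbb R^n$, with $\|f\|\le\|f\|_{\mathcal C}\le K\|f\|$, such that*
$$\|TV-TV'\|_{\mathcal C}\le\beta\|V-V'\|_{\mathcal C}\qquad\text{and}\qquad\|\Pi f\|_{\mathcal C}\le\|f\|_{\mathcal C}$$
*for all $V,V',f$ and for the projection $\Pi$ onto any subspace containing $\mathcal C$.*

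**Theorem 2**

*(a) Every run of (4) is bounded and satisfies*
$$\|V(t)-V^*\|\le K\beta^t\|V(0)-V^*\|+K\sum_{s<t}\beta^{t-1-s}\|\Pi_sV^*-V^*\|.$$

*(b) Every run of (4) also satisfies*
$$\limsup_{t\to\infty}\lambda\|V(t)-V^*\|_0^2\le K\Delta(\mathcal C)^2,\qquad\limsup_{t\to\infty}\frac1t\sum_{s<t}\|V(s)-V^*\|_A^2\le K\Delta(\mathcal C)^2.$$

*(c) If $\mathcal X_t=\mathcal X$ is fixed, then (4) converges geometrically to the unique solution of $\bar V=\Pi T\bar V$, and $\|\bar V-V^*\|_A\le K\Delta(\mathcal X)$. Suppose also that the columns of $M$ are an orthonormal basis of $\mathcal X$, and that the deterministic step sizes $\alpha(t)\in(0,1]$ satisfy $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$. Then, under (5), $Mw(t)\to\bar V$ with probability 1.*

*(d) If $\pi$ is greedy for $V$, then $(1-\beta)\|V^\pi-V^*\|\le K\sqrt\lambda\,\|V-V^*\|_A$. If all $|c_{iu}|\le1$, then $\sqrt\lambda\,\Delta(\mathcal C)\le K\delta$.*

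By (c) and (d), for costs bounded by 1, the limiting policy loses at most $K^3\delta$ per stage. This requires no assumption that $V^*$ is well approximated.

The next theorem has the form of the classical bound for the least-mean-squares rule in supervised learning [Cesa-Bianchi, Long, and Warmuth, 1996]. We use $|\cdot|$ for ordinary Euclidean length.

**Theorem 3** *The map $\Phi$ is well defined. If $|M_i(t)|\le1$ for all $i,t$, and $0<\alpha\le1/16$, then for every fixed $w^\circ$ iteration (6) satisfies*
$$\frac1t\sum_{s<t}\mathbb E\|V(s)-V^*\|_A^2\le K\Big(\frac{|w(0)-w^\circ|^2}{\alpha t}+\frac1t\sum_{s<t}\mathbb E\,\Delta\big(M(s)w^\circ+\mathcal C\big)^2\Big).$$

Taking $w^\circ=0$ shows that no behavior of the hidden layers can destroy the guarantee given by the core. Other choices of $w^\circ$ show that the iteration profits from useful features.

### 3.4 PROOF OF THEOREM 1

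Put $\kappa=\Gamma\lambda$ and $\gamma=\lambda/\Gamma$. We write $a\lesssim b$ if $a\le\Gamma^{C'}b$ for an absolute constant $C'$. These implied factors never depend on $\delta$.

**Lemma 1** *For $P\in\mathcal P$, any $f$, and any $z$ of mean zero,*
$$\max\{\|Pf\|^2,\|P^\dagger f\|^2\}\le(1+3\kappa)\|f\|^2-\tfrac12\|f\|_A^2,\tag{7}$$
$$\|Pf\|_A^2\le(1+3\kappa)\|f\|_A^2-\tfrac12\|Af\|^2,\tag{8}$$
$$|\langle z,(I-P)f\rangle|\lesssim\|z\|_A\|f\|_A,\qquad\|(I-P)f\|\lesssim\|Af\|.\tag{9}$$

*Proof.* Write $P=Q+D$. Then $\|Df\|\le\sqrt\kappa\|f\|_A$, so $D$ and $D^\dagger$ have operator norm at most $\sqrt\kappa$. Since $Q^2\preceq I-A$, we have $\|Qf\|^2\le\|f\|^2-\|f\|_A^2$. The cross terms $2\langle Qf,Df\rangle$ and $2\langle DQf,f\rangle$ are each at most
$$2\sqrt\kappa\|f\|\|f\|_A\le2\kappa\|f\|^2+\tfrac12\|f\|_A^2.$$
This proves (7). Inequality (8) follows in the same way from
$$\|Qf\|_A^2\le\|f\|_A^2-\|Af\|^2,\qquad\langle AQf,Df\rangle\le\sqrt\kappa\|Af\|\|f\|_A,\qquad\|Df\|_A^2\le\kappa\|f\|_A^2.$$
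For (9), use $I-P=A-D$ and (2). ∎

Let $R_\beta$ be the projection onto $\mathcal C$ for the inner product $\langle\cdot,\cdot\rangle_\beta$ associated with $\|\cdot\|_\beta$. Since $\mathcal C$ contains the constants, $f-R_\beta f$ has mean zero. The next lemma rests on the Aubin–Nitsche duality argument.

**Lemma 2** *(a) Let $\varepsilon=2\sqrt{\delta/\lambda}$. There is a linear map $J:\mathbb R^n\to\mathcal C$ such that $\|Jf\|_A\le\|f\|_A$ and, for $z$ of mean zero,*
$$\|f-Jf\|\le\varepsilon\|f\|_A,\qquad\|f-Jf\|_A\le\varepsilon\|Af\|,\qquad|\langle z,f-Jf\rangle|\le\varepsilon\|z\|_A\|f\|.$$
*(b) If $v=f-R_\beta f$, then $\|v\|_\beta\le\frac{3\delta}{\sqrt\lambda}\|(I-\beta Q)f\|$ and $\|v\|\le\frac{3\delta}{\sqrt\lambda}\|v\|_\beta$.*

*Proof.* Let $Rf$ be the minimizer in (3) that has the same mean as $f$. The map $R$ is linear and does not increase $\|\cdot\|_A$. Put $e=f-Rf$ and solve $Ah=e$. Then $\|e\|^2=\langle Ae,h-Rh\rangle$, so (3) gives
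$$\|f-Rf\|\le\frac\delta{\sqrt\lambda}\|f-Rf\|_A\le\frac{\delta^2}\lambda\|Af\|.\tag{10}$$

(a) Let $L$ be the spectral projection of $A$ for $[0,\lambda/\delta]$, and set $J=RL$. Split $f-Jf$ into $(I-L)f$ and $(I-R)Lf$. The first piece obeys the three bounds with $\varepsilon/2$ in place of $\varepsilon$, by the spectral theorem. So does the second, by (3) and (10). For its third bound, use $\|(I-R)Lf\|\le\delta\|f\|$ and $\|z\|\le\|z\|_A/\sqrt\lambda$.

(b) Let $h=(I-\beta Q)f$. Then $(1-\beta)\|f\|\le\|h\|$ and $\|Af\|\le2\|h\|$. If $(1-\beta)\delta^2\le\lambda$, then (10) gives
$$\|f-Rf\|_\beta^2\le2\|f-Rf\|_A^2\le8\delta^2\|h\|^2/\lambda.$$
Otherwise $\|f\|_\beta^2=\langle f,h\rangle\le\delta^2\|h\|^2/\lambda$. This proves the first bound. For the second, apply the first to $f'=(I-\beta Q)^{-1}v$ and use $\|v\|^2=\langle v,f'-R_\beta f'\rangle_\beta$. ∎

Let $\mathcal F$ be the set of finite products of projections onto subspaces containing $\mathcal C$. It contains $I$ and is closed under adjoints. Its members fix $\mathcal C$, preserve means, and do not increase $\|\cdot\|$ or $\|\cdot\|_0$. The central step is to show that inserting them cannot destroy mixing.

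**Lemma 3** *Let $z_0$ have mean zero, and let $z_{t+1}=F_tP_t^\dagger z_t$ with arbitrary $F_t\in\mathcal F$ and $P_t\in\mathcal P$. Then*
$$\|z_t\|\lesssim e^{-\gamma t/8}\|z_0\|,\qquad\sum_{t\ge0}\|z_t\|_A\lesssim\|z_0\|/\sqrt\lambda.$$

*Proof.* Every $z_t$ has mean zero. Put $r=1-\gamma/2$, so that $1+3\kappa\le r+4\kappa$, and define
$$W_t=r^{-t}\|z_t\|^2+\tfrac14\sum_{s<t}r^{-s}\|z_s\|_A^2.$$

*Step 1: the exact dynamics smooth a test function.* Fix $t$, and fix $f$ with $\|f\|_A\le1$. Set $f_t=f$ and $f_s=P_sf_{s+1}$ for $s<t$. By (2), we have $4\kappa\|g\|_A^2\le\frac14\|Ag\|^2+16\kappa^2\|g\|_0^2$ for every $g$. Hence (8) gives
$$\|f_s\|_A^2+\tfrac14\|Af_{s+1}\|^2\le r\|f_{s+1}\|_A^2+16\kappa^2\|f_{s+1}\|_0^2.$$
Multiply by $r^s$ and sum. Assumption 2 bounds $\|f_{s+1}\|_0^2$ by $\Gamma(1-\gamma)^{t-1-s}/\lambda$, and $\sum_{s<t}r^s(1-\gamma)^{t-1-s}\le2r^t/\gamma$. Therefore
$$\|f_0\|_A^2+\sum_{s<t}r^s\|Af_{s+1}\|^2\lesssim r^t.\tag{11}$$

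*Step 2: test functions in the core are unaffected by the projections.* For $g\in\mathcal C$ we have $\langle z_{s+1},g\rangle=\langle z_s,P_sg\rangle$. Put $e_s=f_s-Jf_s$ and telescope $\langle z_s,Jf_s\rangle$ to get
$$\langle z_t,f\rangle=\langle z_t,e_t\rangle+\langle z_0,Jf_0\rangle+\sum_{s<t}\langle z_s,e_s-P_se_{s+1}\rangle.$$
Now
$$e_s-P_se_{s+1}=(I-J)(P_s-I)f_{s+1}+(I-P_s)e_{s+1}.$$
By Lemma 2(a) and (9), the $s$th summand has magnitude $\lesssim\varepsilon\|z_s\|_A\|Af_{s+1}\|$. By Cauchy–Schwarz and (11), the sum has magnitude $\lesssim\varepsilon(r^tW_t)^{1/2}$.

The term $\langle z_t,e_t\rangle$ obeys the same bound, because $\|e_t\|\le\varepsilon$. Also $|\langle z_0,Jf_0\rangle|\le\|z_0\|\|f_0\|_A/\sqrt\lambda$. Altogether,
$$\langle z_t,f\rangle^2\lesssim r^t\big(\|z_0\|^2+\delta W_t\big)/\lambda.$$

*Step 3: closing the energy estimate.* If $z_t\ne0$, take $f=z_t/\|z_t\|_A$. The last bound and the inequality $4ab\le a^2/4+16b^2$ give, for some $1\le K_1\lesssim1$,
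$$4\kappa\|z_t\|^2\le\tfrac14\|z_t\|_A^2+K_1\lambda r^t\big(\|z_0\|^2+\delta W_t\big).$$
This also holds if $z_t=0$. Since $\|z_{t+1}\|\le\|P_t^\dagger z_t\|$, inequality (7) now yields
$$W_{t+1}\le W_t+2K_1\lambda\big(\|z_0\|^2+\delta W_t\big).$$
Thus $W_t\le(1+2K_1\lambda t)e^{2K_1\lambda\delta t}\|z_0\|^2$. We choose $C$ large enough that $\delta\le1/(16K_1\Gamma)$. Then
$$\|z_t\|^2\le r^tW_t\le(1+2K_1\lambda t)e^{-3\gamma t/8}\|z_0\|^2\lesssim e^{-\gamma t/4}\|z_0\|^2.$$

*Step 4: summation.* By (7), $\frac12\|z_t\|_A^2\le(1+3\kappa)\|z_t\|^2-\|z_{t+1}\|^2$. Multiplying by $e^{\gamma t/8}$ and summing gives
$$\tfrac12\sum_te^{\gamma t/8}\|z_t\|_A^2\le\|z_0\|^2+4\kappa\sum_te^{\gamma t/8}\|z_t\|^2\lesssim\|z_0\|^2.$$
The second claim follows by Cauchy–Schwarz. ∎

We can now prove Theorem 1. Let $H$ be any product of matrices from $\mathcal P\cup\mathcal F$ with $t$ factors taken from $\mathcal P$. Lemma 3, applied to $H^\dagger$, shows that
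$$\|Hf\|_0\lesssim e^{-\gamma t/8}\|f\|_0.\tag{12}$$

To control the mean, write $Hf=f_t$, where $f_0=Ff$ and $f_{s+1}=F_sP_sf_s$ with $F,F_s\in\mathcal F$. Applying (7) to $f_s$ minus its mean gives
$$\|f_{s+1}\|_0^2\le(1+3\kappa)\|f_s\|_0^2-\tfrac12\|f_s\|_A^2.$$
Together with (12), the computation in Step 4 gives $\sum_s\|f_s\|_A\lesssim\|f\|/\sqrt\lambda$. At step $s$ the mean changes by $\langle1,(P_s-Q)f_s\rangle$, whose magnitude is at most $\sqrt\kappa\|f_s\|_A$. Hence $\|Hf\|\lesssim\|f\|$, uniformly over all products.

Following Rota and Strang (1960), define $\|f\|_{\mathcal C}=\sup_H\|Hf\|$. Every member of $\mathcal P\cup\mathcal F$ is a nonexpansion in this norm, and (1) completes the proof. ∎

### 3.5 PROOFS OF THEOREMS 2 AND 3

**Lemma 4** *Let $e$ have mean zero, let $\bar P,P_t\in\mathcal P$, and let $f_{t+1}=\Pi_t\big(\beta P_tf_t-(I-\beta\bar P)e\big)$. Then*
$$\limsup_t\lambda\|f_t\|_0^2\lesssim\|e\|_\beta^2,\qquad\limsup_t\frac1t\sum_{s<t}\|f_s\|_A^2\lesssim\|e\|_\beta^2.$$

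*Proof.* Write $(I-\beta\bar P)e=\beta y+(1-\beta)e$, where $y=(I-\bar P)e$. Unroll the recursion and pair $f_t$ with a unit vector $z$ of mean zero. The contribution of $f_0$ tends to zero, uniformly in $z$, by (12). What remains is
$$-\sum_{j<t}\beta^j\langle z_j,\beta y+(1-\beta)e\rangle,$$
where $z_0=\Pi_{t-1}z$ and $z_{j+1}=\Pi_{t-2-j}P_{t-1-j}^\dagger z_j$. By Lemma 3 and (9), its magnitude is $\lesssim\|e\|_A/\sqrt\lambda+\|e\|\lesssim\|e\|_\beta/\sqrt\lambda$. This is the first claim.

Let $g$ be $f_t$ minus its mean. By convexity,
$$\|f_{t+1}\|_0^2\le\beta\|P_tg-y\|^2+(1-\beta)\|e\|^2.$$
By (9), we have $\|y\|\lesssim\|e\|_A$ and
$$|\langle P_tg,y\rangle|\le|\langle g,y\rangle|+\|(I-P_t)g\|\|y\|\lesssim\|g\|_A\|e\|_A.$$
Using (7) and $\beta\ge1/2$, we get, for some $K_2\lesssim1$,
$$\|f_{t+1}\|_0^2\le(1+3\kappa)\|f_t\|_0^2-\tfrac18\|f_t\|_A^2+K_2\|e\|_\beta^2.$$
Average over $t$ and apply the first claim. ∎

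*Proof of Theorem 2.* (a) Apply Theorem 1 to
$$V(t+1)-V^*=\Pi_t(TV(t)-TV^*)+(\Pi_tV^*-V^*).$$
Boundedness follows because $\|\Pi_tV^*-V^*\|\le\|V^*\|$.

(b) Let $g=R_\beta V^*$. By (1), the vectors $f_t=V(t)-g$ satisfy the recursion of Lemma 4 with $e=g-V^*$, and $\|e\|_\beta=\Delta(\mathcal C)$.

(c) By Theorem 1, $\Pi T$ is a contraction. The error bound is (b) with $\mathcal X$ as the core.

For (5) we use Theorems 2.1 and 2.2 of Borkar and Meyn (2000). They give almost sure convergence of a stochastic approximation with these step sizes, to the equilibrium of its mean field $h$, under three conditions:

- The field $h$ is Lipschitz and has a globally asymptotically stable equilibrium.
- The limit $h_\infty(V)=\lim_{a\to\infty}h(aV)/a$ exists and has an asymptotically stable equilibrium at the origin.
- The noise is a martingale difference with conditional second moment $O(1+\|V\|^2)$.

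In the coordinates $V=Mw$, orthonormality gives $h(V)=\Pi TV-V$, and $h_\infty$ is the same field with zero costs. Each is a contraction minus the identity, so each is globally exponentially stable by Gronwall's inequality. The noise condition holds because $S$ is finite and $T$ is Lipschitz.

(d) Let $T_\pi$ and $P_\pi$ be the operator and transition matrix of $\pi$. Since $T_\pi V=TV$, equation (1) gives
$$a:=T_\pi V^*-V^*=\beta(P-P_\pi)(V-V^*),$$
so $\|a\|\le2\sqrt\kappa\|V-V^*\|_A$. The first bound follows from $V^\pi-V^*=\sum_t\beta^tP_\pi^ta$ and $\|P_\pi^ta\|\lesssim\|a\|$.

For the second, let $c$ and $P$ belong to an optimal policy. Assumption 2 and $V^*=\sum_t\beta^tP^tc$ give $\|V^*\|_0\lesssim1/\lambda$. Put
$$h=(I-\beta Q)V^*=c+\beta(P-Q)V^*.$$
By (2), $\|V^*\|_A^2\le2\|V^*\|_0\|h\|$. Hence $\|h\|\le1+\sqrt\kappa\|V^*\|_A\lesssim1+\|h\|^{1/2}$, and so $\|h\|\lesssim1$. Now apply Lemma 2(b). ∎

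*Proof of Theorem 3.* Let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C$. The map $u\mapsto\Pi_{\mathcal C}(T(G+u)-G)$ is a contraction by Theorem 1. Its fixed point is $\Phi(G)-G$, so $\Phi$ is well defined.

Put $V=\Phi(G)$, $f=V-V^*$ and $v=f-R_\beta f$. By (1), the residual $h=V-TV$ equals $(I-\beta P)f$ for some $P\in\mathcal P$. Since $h\perp\mathcal C$, the vector $u=R_\beta f$ satisfies
$$u=\Pi_{\mathcal C}\big(\beta Pu-(I-\beta P)v\big).$$
Lemma 4, applied to this constant sequence, gives $\|u\|_A\lesssim\|v\|_\beta$. Therefore
$$\|f\|_A\lesssim\|v\|_\beta.\tag{13}$$

For any $g$, put $g'=g-R_\beta g$. Then
$$\langle g,h\rangle=\langle g',h\rangle=\langle g',v\rangle_\beta-\beta\langle g',(P-Q)f\rangle.$$
By Lemma 2(b), Assumption 1 and (13), the last term has magnitude $\lesssim\delta\|g'\|_\beta\|v\|_\beta$. For $C$ large enough, this is at most $\frac12\|g'\|_\beta\|v\|_\beta$.

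Thus $h$ is nearly the gradient of $\frac12\|v\|_\beta^2$ with respect to $G$. Ollivier (2018) observed an exact gradient property for the on-policy evaluation of a reversible chain. In our setting we conclude that
$$\langle f,h\rangle\ge\tfrac12\|v\|_\beta^2,\qquad|\langle g,h\rangle|\le2\|g'\|_\beta\|v\|_\beta.$$
Taking $g=h$ and using $\|g'\|_\beta\le\|g\|$ also gives $\|h\|\le2\|v\|_\beta$.

Now take $G=M(t)w(t)$, and put $\Delta_t=\Delta(M(t)w^\circ+\mathcal C)$. Since $G-V\in\mathcal C$,
$$\langle G-M(t)w^\circ,h\rangle=\langle f,h\rangle+\langle V^*-M(t)w^\circ,h\rangle\ge\tfrac12\|v\|_\beta^2-2\Delta_t\|v\|_\beta.$$
The conditional expectation of $|w(t+1)-w^\circ|^2-|w(t)-w^\circ|^2$ is therefore at most
$$-\alpha\|v\|_\beta^2+4\alpha\Delta_t\|v\|_\beta+4\alpha^2\|v\|_\beta^2\le-\tfrac\alpha2\|v\|_\beta^2+16\alpha\Delta_t^2.$$
Sum over $t$ and apply (13). ∎

## 4 EXAMPLE: LOCAL TRANSITIONS ON GRIDS

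Let $S=\{0,\dots,k-1\}^d$, and let $\mu$ be uniform. Write $y\sim x$ if the two states differ by one in a single coordinate. The reference chain $Q$ moves to each neighbor with probability $1/(4d)$ and otherwise stays put. We take $\lambda=1/(dk^2)$.

**Assumption 3** *For some $B$ with $2\le B\le k/2$, action $u$ moves the state from $x$ to each $y\sim x$ with probability $(1+\theta_{xy}(u))/(4d)$ and otherwise leaves it unchanged, where*
$$\sum_{y\sim x}\theta_{xy}(u)^2\le B^2/k^2.$$

This is the diffusion scaling for a reflected Brownian motion in the unit cube whose controlled drift has length $O(B)$. Drifts and costs may vary arbitrarily from state to state. No relation between $k$ and $\beta$ is imposed.

Let $\mathcal C_N$ be the span of the functions $\prod_a\cos\big(\pi\omega_a(x_a+\frac12)/k\big)$, where $\omega\in S$ and $|\omega|<N$.

**Theorem 4** *Let Assumption 3 hold.*

*(a) Assumptions 1 and 2 hold with $\Gamma=\exp(O(B^2\log B))$, for all $d$ and $k$.*

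*(b) For each integer $N\ge2$, the space $\mathcal C_N$ is a core of resolution $1/N$, and its dimension is at most $\min\{N^d,(d+1)^{N^2}\}$. The polynomials of total degree $O(N^3)$ form a core of resolution $2/N$. Hence Theorems 1–3 hold with a polynomial core whose degree depends only on $B$.*

*(c) Fix $B$ and $\epsilon>0$, and suppose that all $|c_{iu}|\le1$. A Monte Carlo version of (4) finds a vector whose greedy policy satisfies $\mathbb E\,(1-\beta)\|V^\pi-V^*\|\le\epsilon$. Its number of arithmetic operations is polynomial in $d$, $k$ and $\max_i|U(i)|$, and is independent of $\beta$.*

Multilevel Picard methods attain polynomial complexity for related finite-horizon problems [Zhong, 2025]. Part (c) obtains it from approximate value iteration itself, uniformly in the horizon.

Divergence does occur under Assumption 3, and a small core cannot prevent it.

**Theorem 5** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2B$, let $1\le j\le\min\{d,c_0B^2\}$, and let $\mathcal C$ be any subspace with*
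$$\dim\mathcal C<\Big(\tfrac12\tbinom dj\Big)^{1/3}.$$
*Then there are a vector $v$ and a problem satisfying Assumption 3, with one action and zero costs, such that (4) on $\mathcal C+\mathrm{span}\{v\}$ diverges from $V(0)=v$ for all $\beta$ close to 1.*

Thus, for large fixed $B$ and growing $d$, any core with the property in Theorem 1 has dimension $d^{\Omega(B^2)}$. If $B^2\ge d/c_0$, the dimension is exponential in $d$. A bound on the drift is therefore necessary for a core of polynomial size.

### 4.1 PROOF OF THEOREM 4

Put $|\nabla f|(x)^2=\sum_{y\sim x}(f_y-f_x)^2$, so that $\|f\|_A^2=\mathbb E_\mu|\nabla f|^2/(8d)$. The cosine products are eigenvectors of $A$, with eigenvalues
$$\frac1d\sum_a\sin^2\Big(\frac{\pi\omega_a}{2k}\Big)\ge\lambda|\omega|^2.\tag{14}$$
These lie in $[0,1]$, so $Q$ is a reference chain with gap at least $\lambda$.

**Part (a).** In this part only, put $\kappa=B^2\lambda\le1/4$. Cauchy–Schwarz gives $\|(P-Q)f\|^2\le\kappa\|f\|_A^2$. Hence Assumption 1 holds, and so does (7) with this value of $\kappa$.

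*A logarithmic Sobolev inequality.* In one dimension, let $f\ge0$ and $\|f\|=1$. Since $\mathbb Ef\le1$ and $\min f\le1\le\max f$,
$$\mathbb Ef^2\log f^2\le2\,\mathbb Ef^2(f-1)\le2\,\mathbb E(f-1)^2(f+1)\le4k\sum_s(f_{s+1}-f_s)^2.$$
Such inequalities tensorize [Diaconis and Saloff-Coste, 1996]. In every dimension, we therefore have $\mathbb Ef^2\log(f^2/\|f\|^2)\le16\|f\|_A^2/\lambda$. Jensen's inequality for the measure proportional to $f^2\mu$ then gives
$$\|f\|_A^2\ge\frac\lambda{16}\|f\|^2\log\frac{\|f\|^2}{\|f\|_1^2}.\tag{15}$$

*Control of $\|\cdot\|$ by $\|\cdot\|_1$.* Put $b=2e^{64B^2}$. Distinguishing whether the logarithm in (15) exceeds $128B^2$, we find that $\frac12\|z\|_A^2\ge4\kappa\|z\|^2-\kappa b^2\|z\|_1^2$. By (7),
$$\|P^\dagger z\|^2\le(1-\kappa)\|z\|^2+\kappa b^2\|z\|_1^2.$$
Adjoints of stochastic matrices do not increase $\|\cdot\|_1$. So any product $H$ of $t$ such adjoints from $\mathcal P$ satisfies
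$$\|Hz\|\le e^{-\kappa t/2}\|z\|+b\|z\|_1.\tag{16}$$

*Overlap.* For a probability density $\rho$, inequality (15) and $\|Q\rho\|^2\le\|\rho\|^2-\|\rho\|_A^2$ give
$$\log\|Q\rho\|^2\le(1-\lambda/16)\log\|\rho\|^2.$$
We can therefore choose $\tau=O(\lambda^{-1}\log B)$ so that $e^{-\kappa\tau/2}\le1/2$, and so that $\|Q^\tau\rho-1\|\le1/4$ whenever $\|\rho\|\le16b$. From now on $H$ has $\tau$ factors.

Every $P\in\mathcal P$ satisfies $p_{xy}\ge q_{xy}/2$, including on the diagonal. In $\sum_y(p_{xy}-q_{xy})^2/q_{xy}$, the neighbors together contribute at most $\kappa/4$, and so does the diagonal. Hence
$$\sum_y\frac{q_{xy}^2}{p_{xy}}=1+\sum_y\frac{(p_{xy}-q_{xy})^2}{p_{xy}}\le1+\kappa.$$

Start the reference chain and the controlled chain from a density $\rho$ with $\|\rho\|\le16b$. Consider the ratio of the reference probability of a $\tau$-step path to its controlled probability. Its mean under the reference law is at most
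$$Z=(1+\kappa)^\tau=\exp(O(B^2\log B)).$$
Discard the paths whose ratio exceeds $8Z$. They have reference probability at most $1/8$. The remaining reference paths have an endpoint density $\sigma$ with $\|\sigma-1\|_1\le3/8$ and $H\rho\ge\sigma/(8Z)$.

For two such densities $\rho,\rho'$, it follows that $\mathbb E\min(H\rho,H\rho')\ge\eta:=1/(32Z)$. Apply this to the normalized positive and negative parts of a vector $z$ of mean zero. We obtain
$$\|z\|\le8b\|z\|_1\quad\Longrightarrow\quad\|Hz\|_1\le(1-\eta)\|z\|_1.\tag{17}$$

*Contraction.* We combine the two norms, as in the proof of Harris' theorem by Hairer and Mattingly (2011). Let $a=\eta/(2b)$ and $\Psi(z)=\|z\|_1+a\|z\|$. If $\|z\|\le8b\|z\|_1$, then (16) and (17) give
$$\Psi(Hz)\le(1-\eta/2)\|z\|_1+\tfrac a2\|z\|.$$
Otherwise $\eta\|z\|_1\le a\|z\|/4$, and (16) gives
$$\Psi(Hz)\le(1+\eta/2)\|z\|_1+\tfrac a2\|z\|\le(1-\eta/2)\|z\|_1+\tfrac{3a}4\|z\|.$$
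In both cases $\Psi(Hz)\le(1-\eta/2)\Psi(z)$.

We have $a\|z\|\le\Psi(z)\le2\|z\|$, and an incomplete block costs a factor of at most $1+b$ by (16). So a product of $t$ adjoints, restricted to vectors of mean zero, has norm at most
$$\frac{2(1+b)}a(1-\eta/2)^{\lfloor t/\tau\rfloor}.$$
By duality, Assumption 2 holds with $\log\Gamma=O(B^2\log B)$.

**Part (b).** The resolution of $\mathcal C_N$ follows from (14). The dimension bound follows from $\omega_a<N$ and $\sum_a\omega_a<N^2$.

For polynomials, begin in one dimension and put $\xi=(x+\frac12)/k$. Replace each $\sqrt2\cos(\pi\omega\xi)$, for $1\le\omega<\min\{N,k\}$, by its Taylor polynomial of degree $\ell$, centered to have mean zero on the grid. On $[0,1]$, the derivative of the error is at most $\zeta=\sqrt2(\pi N)^{\ell+1}/\ell!$ in magnitude. On the span of these cosines, the replacement therefore has relative error at most $\sqrt N\zeta$, both in $\|\cdot\|$ and in $\|\cdot\|_A$.

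Group the terms of $g\in\mathcal C_N$ by the support of $\omega$, which has fewer than $N^2$ elements. Make the replacement in each coordinate of the support. On each group, $\|\cdot\|_A^2$ is a sum of squared tensor-product Hilbert norms. The relative error in $\|\cdot\|_A$ is thus at most $(1+\sqrt N\zeta)^{N^2}-1$, which is below $1/N$ for some $\ell=O(N)$.

All nonconstant factors have mean zero, so distinct groups are $A$-orthogonal, and so are their errors. Hence $g$ is within $\|g\|_A/N$ of a polynomial of degree at most $\ell N^2$. Apply this to the projection $g$ of an arbitrary $f$ onto $\mathcal C_N$, and use (2). This gives resolution $2/N$.

**Part (c).** We return to the notation of Section 3. By Theorem 2, we can choose $N$, depending only on $B$ and $\epsilon$, so that the fixed point $\bar V$ for $\mathcal X=\mathcal C_N$ satisfies $K\sqrt\lambda\|\bar V-V^*\|_A\le\epsilon/2$. Let $m=\dim\mathcal C_N$, and let $\phi_\omega$ be the normalized cosine products, so that $\phi_\omega^2\le2^{N^2}$.

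Start from $V(0)=0$. At each step, draw fresh uniform states $x^1,\dots,x^\nu$ and set
$$V(t+1)=\sum_{0<|\omega|<N}\phi_\omega\cdot\frac1\nu\sum_{l=1}^\nu\phi_\omega(x^l)\,T_{x^l}(V(t)).$$
Up to an additive constant,
$$V(t+1)-\bar V=\beta\Pi P_t(V(t)-\bar V)+\xi_t.$$
Here the conditional mean of $\|\xi_t\|^2$ is at most $\sigma^2\|TV(t)\|^2$, with $\sigma^2=2^{N^2}m/\nu$.

Theorem 2 and its proof give $\|\bar V\|_0\lesssim1/\lambda$. Since $V(t)$ has mean zero, it follows that $\|TV(t)\|\lesssim1/\lambda+\|V(t)-\bar V\|_0$. Put $a_t=(\mathbb E\|V(t)-\bar V\|_0^2)^{1/2}$. Inequality (12) holds on every sample path, so Minkowski's inequality gives
$$a_t\lesssim\frac{e^{-\gamma t/8}}\lambda+\frac\sigma\lambda\Big(\frac1\lambda+\max_{s<t}a_s\Big).$$

Choose $\nu$ so that $\sigma\le\epsilon'\lambda^2$, where $\epsilon'$ is small in terms of $B$ and $\epsilon$. Induction gives $a_t\lesssim1/\lambda$, and then $a_t\lesssim e^{-\gamma t/8}/\lambda+\epsilon'$. By (2) and Theorem 2(d), the expected loss is at most $\epsilon$ after $O_{B,\epsilon}(\lambda^{-1}\log\lambda^{-1})$ iterations.

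In total, $O_{B,\epsilon}(m\lambda^{-5}\log\lambda^{-1})$ states are sampled. Each requires a number of operations polynomial in $m$, $d$ and the number of actions. ∎

### 4.2 PROOF OF THEOREM 5

We construct a large space of functions, each of which is amplified by some admissible drift. A topological argument then selects one that does not interact with $\mathcal C$. Since $1\le c_0B^2$ and $k\ge2B$, a small $c_0$ makes $B$ and $k$ as large as we need.

*The space.* Let $\mathcal Y$ be a maximal family of vectors in $\{0,1\}^d$, each with $j$ ones, such that a sum $Y+Y'$ determines its summands up to order. By maximality, every vector with $j$ ones has the form $Y_1+Y_2-Y_3$ or $(Y_1+Y_2)/2$ with $Y_i\in\mathcal Y$. Hence $2|\mathcal Y|^3\ge\binom dj$, and $|\mathcal Y|>\dim\mathcal C$.

Let $\mathcal W$ consist of the real parts of the sums
$$F(x)=\sum_{Y\in\mathcal Y}a_Ye^{2\pi\mathrm iY\cdot x/k},\qquad a_Y\in\mathbb C.$$
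It has dimension $2|\mathcal Y|$. Uniqueness of sums gives $\mathbb E|F|^4\le2(\mathbb E|F|^2)^2$, and $\|\mathrm{Re}\,F\|^2=\frac12\mathbb E|F|^2$. So $\|v\|_4\le2\|v\|$ on $\mathcal W$.

*A gradient estimate.* Fix a unit vector $v\in\mathcal W$. Define $g$ like $|\nabla v|$, but include the edges that wrap the grid into a torus. On the torus,
$$\sum_{y\sim x}(v_x-v_y)=s^2v_x,\qquad s=2\sqrt j\sin(\pi/k),$$
so $\|g\|^2=2s^2$. The space $\mathcal W$ is invariant under translations of the torus, so Minkowski's inequality gives $\|g\|_4\le2\|g\|$.

Multiply the eigenvalue equation by $v|v|$ and sum by parts. This gives $s^2\le s^2\mathbb E|v|^3\le\mathbb E|v|g^2$. By Cauchy–Schwarz and Hölder's inequality,
$$s^4\le(\mathbb E|v|g)\,\|v\|_4\|g\|_4^3\le46\,s^3\,\mathbb E|v|g.$$

Along any coordinate line, the increments of $v$ form a sinusoid. The wrapping edge thus carries at most a fraction $2/k$ of their sum of squares. Hence $\|g-|\nabla v|\|\le2s/\sqrt k$, and for large $k$,
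$$\mathbb E|v||\nabla v|\ge s/50.$$

*The drift.* Let $P_v$ be the transition matrix given by
$$\theta_{xy}=\frac Bk\cdot\frac{v_x(v_y-v_x)}{|v_x|\,|\nabla v|(x)+s/100}.$$
It satisfies Assumption 3, depends continuously on $v$, and obeys $P_{-v}=P_v$. Using $p^2/(p+q)\ge p-q$ for $p\ge0$ and $q>0$, together with $\|v\|_A^2\le s^2/(4d)$, we get
$$\langle v,P_vv\rangle-1\ge\frac s{4d}\Big(\frac B{100k}-s\Big).$$
This is positive for small $c_0$, because $s\le2\pi\sqrt{c_0}\,B/k$.

*Selection.* The map $v\mapsto(\Pi_{\mathcal C}v,\Pi_{\mathcal C}P_vv)$ is continuous and odd on the unit sphere of $\mathcal W$. Its target has dimension less than $\dim\mathcal W$. By the Borsuk–Ulam theorem, it vanishes at some $v$.

For this $v$, the projection of $P_vv$ onto $\mathcal C+\mathrm{span}\{v\}$ is $\langle v,P_vv\rangle v$. With zero costs, (4) therefore produces $V(t)=(\beta\langle v,P_vv\rangle)^tv$. This diverges for $\beta$ close to 1. ∎

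## 5 CONCLUSIONS

For diffusive transitions, a fixed core of features makes least-squares value iteration stable at every discount factor, regardless of what else the architecture contains or learns. On grids with bounded drift, the core has size polynomial in the dimension, and it alone yields nearly optimal policies.

The constants are large. Our core has dimension at most $(d+1)^{\exp(O(B^2\log B))}$, while the lower bound is $d^{\Omega(B^2)}$, and we have not closed this gap. We also leave open the case of actions that change the noise at leading order, and versions of the algorithms that use only sampled transitions.
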